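# How many projections does a fully heterogeneous weakly-coupled MDP need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large heterogeneous systems are usually controlled and analyzed through a short summary of their state. We ask how short this summary can be in average-reward weakly-coupled Markov decision processes (WCMDPs) with $N$ fully heterogeneous arms. Zhang, Hong and Wang obtained an $O(1/\sqrt N)$ optimality gap with a policy that needs $O(\log N)$ broadcast bits per step and a Lyapunov function built from linear projections of the state. We show that no policy using $N^{o(1)}$ bits improves their exponent in the worst case. For every $\delta>0$, with all other parameters fixed, a policy using $b$ bits can be forced to lose $\Omega(b^{-1/4-\delta}N^{-1/2})$ against the *optimal policy*. With finitely many arm types, in contrast, $O(\log N)$ bits give exact optimality. We also show that $\Theta(\log N)$ projections are necessary and sufficient for a Lipschitz Lyapunov function to certify the $O(1/\sqrt N)$ gap. For their subset Lyapunov function, the optimal number is $\Theta(K|\mathbb S|^3\log(1+\tau/|\mathbb S|^3)\log N)$, with $K$ constraints, $|\mathbb S|$ states and mixing time $\tau$.

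## 1 Introduction

A population of identical components can be summarized by a histogram. When all components differ, there is no obvious summary. We study this issue in weakly-coupled Markov decision processes (WCMDPs), where $N$ small MDPs, called *arms*, share $K$ budgets at every time step.

In the *typed* setting, the arms fall into a constant number of identical groups, and the group histograms determine everything that matters. In the *fully heterogeneous* setting, all arms may be distinct. Zhang, Hong and Wang [1] showed that their ID policy with reassignment still has an $O(1/\sqrt N)$ optimality gap. Their proof replaces histograms by *projections* that forecast future rewards and costs, and they describe these as the minimal information needed for such forecasts.

This raises two questions. Can a policy that acts on such a summary have a gap of smaller order? And how many projections does the analysis need?

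**Our contribution.** We give lower bounds for both questions, and matching upper bounds for the second.

- *Short summaries cannot improve the exponent $1/2$.* A policy that coordinates the arms through $b$ bits per step has worst-case gap $\Omega(b^{-1/4-\delta}N^{-1/2})$ (Theorem 1). The gap is measured against the optimal policy, and computation is unrestricted. Up to a factor $(\log N)^{1/4+\delta}$, the ID policy is therefore worst-case optimal among policies using as many bits as it does.
- *A barrier remains for fast-mixing arms.* With two states, one constraint and all transition probabilities at least $1/8$, improving the exponent still takes $\Omega(\log^2N)$ bits per step (Theorem 2).
- *Certifying the rate takes $\Theta(\log N)$ projections.* In the worst case, a bounded number of projections cannot even certify asymptotic optimality (Theorems 3 and 4).
- *The features of [1] are order-optimal exactly when $\tau=O(|\mathbb S|^3)$.* For slower chains, other features reduce the dependence on $\tau$ from linear to logarithmic.

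**Technical novelty.** A constant number of budgets suggests that a constant number of prices should coordinate the arms. Our main construction defeats this by making arms commit one step before a random load arrives. The commitment must then be feasible in every direction at once, which forces one group of arms to learn a high-dimensional histogram of another group. For Lyapunov functions, we construct a costly trajectory whose two endpoints have the same projections. The number of projections needed to exclude such trajectories is governed by where the eigenvalues of stochastic matrices can lie.

**Related work.** The ID policy originates in [2]. For fully heterogeneous arms, later work studies model predictive control [3] and learning [4], with bounds that retain a $1/\sqrt N$ term. An $O(1/N)$ gap is known for homogeneous WCMDPs under non-degeneracy and local stability [5].

The closest earlier $\Omega(1/\sqrt N)$ bounds concern homogeneous restless bandits. Gast, Gaujal and Yan [6] bound the distance to the LP relaxation, which says nothing about the distance to the optimum. Yan, Wang and Ying [7] bound the true gap of a class of LP-based policies over a finite horizon, and then beat it with another policy. Neither result separates typed from fully heterogeneous arms.

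Our broadcast model is a dynamic version of the *coordination complexity* of Cummings et al. [8]. They use prices to coordinate static convex programs, and prove lower bounds for matchings, where the number of constraints grows. Our Lemma 2 is a discrete relative of Fourier lower bounds for zonoids and ridge functions [9, 10]. The link between widths and Blaschke products is due to Fisher and Micchelli [11]. We also use the Dmitriev–Dynkin inequality [12] and the chains that realize arcs of the Karpelevič region [13].

**General notation.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Distributions are row vectors, and $\delta_s$ is the point mass at $s$. For a matrix, $\|\cdot\|_\infty$ is the maximum absolute row sum. The positive constants $c,C$ are absolute, while $c',C'$ may depend on $|\mathbb S|$, $\tau$, $K$ and the budget coefficients. Their values may change between lines. Symbols introduced in an appendix are local to it.

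## 2 Problem setup

We use the model of [1]. Arm $i\in[N]$ has finite state and action spaces $\mathbb S$ and $\mathbb A$, its own transition kernel, a reward $r_i(s,a)\in[-1,1]$, and costs $c_{k,i}(s,a)\in[0,1]$ for $k\in[K]$. Arms move independently given the actions, and action $0$ costs nothing. A policy must satisfy, almost surely,

$$\sum_{i\in[N]}c_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN\qquad\text{for all }k\text{ and }t.$$

Let $R^-(\pi,\boldsymbol S_0)$ and $R^+(\pi,\boldsymbol S_0)$ be the liminf and limsup of the expected time-average reward per arm, and let $R^*(N,\boldsymbol S_0)=\sup_\pi R^-(\pi,\boldsymbol S_0)$. The optimality gap is $R^*-R^-$. Our lower bounds hold for the smaller quantity $R^*-R^+$. We also write the system state as the matrix $\boldsymbol X_t$ with rows $\delta_{S_{i,t}}$.

**LP relaxation and the ID policy.** Imposing the budgets only on average gives a linear program over stationary state-action frequencies $y_i(s,a)$, with value $R^{\rm rel}_N\ge R^*$. An optimal solution defines single-armed policies $\bar\pi_i^*(a\mid s)\propto y_i^*(s,a)$, taken to be uniform at states of zero frequency. Let $P_i$ be the induced transition matrix and $\mu_i^*(s)=\sum_ay_i^*(s,a)$.

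**Assumption 1** ([1]). For a positive integer $\tau$, we have $\|P_i^\tau(s,\cdot)-\mu_i^*\|_1\le1/e$ for all $i$ and $s$.

The ID policy reorders the arms once. At each step it samples *ideal actions* from the $\bar\pi_i^*$, executes them on the longest prefix of arms that fits the budgets, and gives action $0$ to the rest. Under Assumption 1 its gap is at most $C'/\sqrt N$ [1, Theorem 1].

The proof rests on the *subset Lyapunov function*

$$h(\boldsymbol x,D)=\max_{g\in\mathcal G}\,\sup_{\ell\ge0}\Big|\sum_{i\in D}(x_i-\mu_i^*)A_i^\ell g_i\Big|,\qquad A_i=\frac{P_i-\mathbf 1\mu_i^*}{\gamma},\quad\gamma=e^{-1/(2\tau)}.\tag{1}$$

Here $\mathcal G$ consists of the reward and the $K$ costs, each averaged under the $\bar\pi_i^*$. Assumption 1 gives $\|A_i^\ell\|_\infty\le2e\gamma^\ell$. Hence truncating $\ell$ approximates $h$ within $\sqrt N$ using $O(K\tau\log N)$ projections.

**Bandwidth of a policy.** A policy has *bandwidth* $b$ if it can be run as follows. All parties know the instance and share a random seed, independent of the transition noise. At each time $t$, a coordinator who sees the entire history, including the current state, broadcasts $M_t\in\{0,1\}^b$. Each arm then chooses its action as a function of its own state history, the seed and $M_0,\dots,M_t$. These functions are arbitrary and may differ between arms.

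This covers the following examples.

- The ID policy has bandwidth $\lceil\log_2(N+1)\rceil$, since only the prefix length must be sent. Index policies that activate arms down to a cutoff also need $O(\log N)$ bits.
- A policy driven by $d$ prices or projections, each with $O(\log N)$ digits, has bandwidth $O(d\log N)$.
- With $m$ arm types, some *optimal* policy has bandwidth $O(m|\mathbb S||\mathbb A|\log N)$. Arms with the same type and state are exchangeable, so it suffices to send the ID cutoffs between their actions.

**Lyapunov certificates.** A function $V:\mathbb R^{N\times|\mathbb S|}\to\mathbb R$ *uses $d$ projections* if $V=F\circ\Phi$, where $\Phi$ is a linear map into $\mathbb R^d$ and $F$ is arbitrary. It is *$L$-Lipschitz* if $|V(\boldsymbol x)-V(\boldsymbol x')|\le L\sum_i\|x_i-x_i'\|_1$. Some such condition is needed, since otherwise one projection could store the whole state in its digits.

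We say that $V$ *certifies gap $\varepsilon\ge0$* for a stationary policy if, at every system state $\boldsymbol x$,

$$\mathbb E\Big[NR_N^{\rm rel}-\sum_ir_i(S_{i,t},A_{i,t})+V(\boldsymbol X_{t+1})\,\Big|\,\boldsymbol X_t=\boldsymbol x\Big]-V(\boldsymbol x)\le\varepsilon N.\tag{2}$$

Averaging (2) over time bounds the optimality gap by $\varepsilon$. The drift argument of [1] yields (2) after rescaling, but (2) does not require geometric drift.

## 3 The leader–follower instance

Fix integers $p\ge1$ and $q\ge2$ with $m=q^p\le N/2$. Each *label* $u\in\mathbb G=\{0,\dots,q-1\}^p$ has the vector $v_u=(u/q,1)\in[0,1]^{p+1}$. For each label there are $N_0=\lfloor N/(2m)\rfloor$ *leaders* and $N_0$ *followers* carrying that vector. The remaining arms are leaders carrying the zero vector.

**Constraints.** We call the two factors of $\mathbb R^{p+1}\times\mathbb R^{p+1}$ *markets* 1 and 2. There is one *main* constraint, and there are two *auxiliary* constraints for each of the $2p+2$ coordinates. Thus $K=4p+5$. Every budget is $N/2$.

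**Arm dynamics.** An arm is in one of three *modes*. Action $0$ makes any arm loose. Rewards and costs not mentioned below are zero.

- An *engaged* arm can work in its current market $\chi$ with a sign $\sigma\in\{\pm1\}$. Its *load* $z\in\mathbb R^{2p+2}$ equals $\sigma$ times its vector in market $\chi$, and zero in the other market. Working earns $1/2-1/N$. It costs $1/2$ in the main constraint and $(1\pm z(j))/2$ in the two constraints of coordinate $j$. The arm stays engaged.
  - A leader's state is $(\chi,\sigma,\chi')$, where $\chi'$ announces its next market. After working, it moves to $\chi'$ and draws a uniform new sign and announcement.
  - A follower's state is $\chi$. When working, it chooses its current sign and its next market.
- A *loose* arm has a demand in $\{0,1\}$, drawn uniformly on every transition into or within this mode. It can *serve*, with reward and main cost equal to the demand, and stay loose. It can instead *repair*, which makes it ready with probability $\varepsilon_0=4^{-3N}/(18N)$ and otherwise leaves it loose.
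- A *ready* arm can *wait*, or *launch* and become engaged in market 1. A launching leader draws a uniform sign and announcement.

After duplicating states and nonzero actions where needed, all arms have $|\mathbb S|=11$ and $|\mathbb A|=5$.

If each follower copies the announcements of one leader and takes the opposite sign, all loads cancel and all arms can work forever. Loose arms earn as much in the LP, but their random demands waste part of the main budget.

## 4 Main results and technical overview

**Theorem 1.** *For every $\delta>0$ there are $K$ and $c_\delta>0$ with the following property. For all large $N$ and all integers $1\le b\le c_\delta N$, there is an $N$-armed WCMDP with $|\mathbb S|=11$, $|\mathbb A|=5$, $K$ constraints and $\alpha_k=1/2$, satisfying Assumption 1 with $\tau=8$, such that*

$$R^*(N,\boldsymbol S_0)-R^+(\pi,\boldsymbol S_0)\ge\frac{c_\delta}{b^{1/4+\delta}\sqrt N}$$

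*for every initial state $\boldsymbol S_0$ and every policy $\pi$ of bandwidth $b$.*

Every parameter in the upper bound of [1] is fixed here. So for $0<\beta<1/4$, a general $O(N^{-1/2-\beta})$ guarantee is impossible with bandwidth $N^{\beta'}$ whenever $\beta'<4\beta$. The instance has $O(b)$ types, so bandwidth $O(b\log N)$ already gives exact optimality on it.

Theorem 1 exploits rare events, and its loss may take exponentially long to appear. The next result uses no rare events.

**Theorem 2.** *For all large $N$ and all integers $1\le b\le c\log^2N$, there is an $N$-armed WCMDP with $|\mathbb S|=2$, $|\mathbb A|=4$, $K=1$, $\alpha_1=1/2$ and all transition probabilities at least $1/8$, such that*

$$R^*(N,\boldsymbol S_0)-R^+(\pi,\boldsymbol S_0)\ge e^{-C\sqrt b}/\sqrt N$$

*for every initial state and every policy of bandwidth $b$.*

We now turn to Lyapunov functions. Define

$$\kappa=|\mathbb S|^3\log\big(1+\tau/|\mathbb S|^3\big).$$

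**Theorem 3.** *Fix $|\mathbb S|\ge2$, $\tau\ge1$ and $K\ge1$. For all $d\ge1$ and $N\ge d+K$, there is an $N$-armed WCMDP satisfying Assumption 1, with two actions, $\alpha_k=1/2$ and action-independent transitions, with the following property. If an $L$-Lipschitz function using $d$ projections certifies gap $\varepsilon$ for some policy, then*

$$\varepsilon+\frac L{\sqrt N}\ge c'\exp\Big(-\frac{Cd}{K\kappa}\Big).$$

**Theorem 4.** *Consider any WCMDP with $|\mathbb S|\ge2$ satisfying Assumption 1, and let $N^{-1/2}\le\varepsilon\le1/2$.*

*(a) For every $D\subseteq[N]$, some $C'$-Lipschitz function $\hat h(\cdot,D)$ using at most $CK\kappa\log(1/\varepsilon)+C'$ projections is within $\varepsilon|D|$ of $h(\cdot,D)$ at every system state.*

*(b) If transitions do not depend on actions, a constant multiple of $\hat h(\cdot,[N])$ certifies gap $C'\varepsilon$ for some policy.*

*(c) In general, some $C'$-Lipschitz function using at most $C'\log(1/\varepsilon)$ projections certifies gap $C'\varepsilon$ for the ID policy.*

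Taking $\varepsilon=N^{-1/2}$ shows that $\Theta(\log N)$ projections are necessary and sufficient. The proof of (b) applies to any function within $\varepsilon N$ of $h(\cdot,[N])$. Hence Theorem 3 shows that the coefficient $K\kappa$ in (a) is optimal up to an absolute constant. Truncating (1) gives the coefficient $K\tau$, which has this order exactly when $\tau=O(|\mathbb S|^3)$.

*Remark (Scope).* The hard instances depend on $N$ and on $b$ or $d$. Theorems 1 and 2 limit information rather than running time. We do not prove that the exponent $1/4$ is optimal, nor that the coefficient in Theorem 4(c) can be lowered to $O(K\kappa)$.

### Technical overview

**Why followers need many bits.** A follower picks its market before the leaders' signs are drawn. With positive probability, all signs align with any given direction $w$. So in every direction, each market must contain almost as much follower capacity as leader load. A Fourier argument shows that this nearly determines the leaders' announcements, label by label. A short message cannot convey them, so many arms must be disengaged to leave slack. Having $D$ disengaged arms wastes order $\sqrt D$ reward per step.

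**Why certificates need many projections.** With more than $d$ types, some perturbation of the stationary state is invisible to $\Phi$. We use it to build a trajectory along which $V$ has no net change while reward is lost. The size of the loss depends on how far the types' impulse responses are from linear dependence.

**Where $\kappa$ comes from.** An eigenvalue at distance $x$ from the unit circle has its argument within $O(|\mathbb S|x)$ of one of $O(|\mathbb S|^2)$ rational angles. Each dyadic scale $x\ge1/\tau$ therefore holds about $\min\{|\mathbb S|^3,1/x\}$ distinguishable eigenvalues. Summing over scales gives $\kappa$.

## References

[1] X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

[2] Y. Hong, Q. Xie, Y. Chen, W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.

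[3] D. Narasimha, N. Gast. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097, 2025.

[4] T. Wu, M. Zurek, W. Wang, Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[5] Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.

[6] N. Gast, B. Gaujal, C. Yan. Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Math. Oper. Res.* 49, 2024.

[7] C. Yan, W. Wang, L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003, 2024.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. arXiv:1508.03735, 2015.

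[9] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[10] J. Klusowski, A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.

[11] S. Fisher, C. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.* 47, 1980.

[12] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[13] S. Kirkland, T. Laffey, H. Šmigoc. The Karpelevič region revisited. arXiv:2005.02452, 2020.

## A Proof of main result (Theorem 1)

We use the instance of Section 3. Choose $p\ge9$ with $2/p\le\delta$, and let $q=\lceil(8b)^{1/p}\rceil$. Then $8b\le m\le2^{p+3}b$, so $m\le N/2$ whenever $b\le2^{-p-4}N$. We prove three lemmas and then combine them.

**Lemma 1.** *Every optimal LP solution satisfies Assumption 1 with $\tau=8$. Moreover, $R^*(N,\boldsymbol S_0)\ge1/2-1/N$ for every $\boldsymbol S_0$.*

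*Proof.* In any stationary frequency, the two loose states have equal mass. An arm's average reward is therefore at most $1/2$ times its loose mass plus $1/2-1/N$ times its engaged mass. Always serving is LP-feasible and earns $1/2$. Hence every optimal solution puts all mass on loose states, and so never repairs.

At all other states, $\bar\pi_i^*$ is uniform and takes action $0$ with probability $1/5$. From then on the arm has its stationary law. Thus $\|P_i^8(s,\cdot)-\mu_i^*\|_1\le2(4/5)^8<1/e$.

For the second claim, make all arms loose, repair each until it is ready, and launch them together. This takes finite expected time. Then pair each follower with a leader of the same label, whose announcements it copies and whose signs it reverses. The loads sum to zero, so every budget holds with equality forever. ∎

**Lemma 2.** *Let $\nu:\mathbb G\to\mathbb R$ satisfy $\big|\sum_u\nu(u)|\langle w,v_u\rangle|\big|\le\theta\|w\|_1$ for all $w\in\mathbb R^{p+1}$. Then $\|\nu\|_2\le4p^2q^4\theta$.*

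*Proof.* For $a\in\mathbb G$ and an integer $y\in[-1,pq^2]$, take $w=(qa,-y)$. Then $\langle w,v_u\rangle=\langle a,u\rangle-y$ and $\|w\|_1\le2pq^2$. For integers $x$ we have $|x-1|-2|x|+|x+1|=2\cdot\mathbb 1\{x=0\}$. Taking second differences in $y$ gives

$$\Big|\sum_{u:\langle a,u\rangle=y}\nu(u)\Big|\le4pq^2\theta\qquad(0\le y<pq^2).$$

This range contains every value of $\langle a,u\rangle$. Hence $\hat\nu(a)=\sum_u\nu(u)e^{2\pi\mathrm i\langle a,u\rangle/q}$ has modulus at most $4p^2q^4\theta$. Parseval's identity $\|\nu\|_2^2=m^{-1}\sum_a|\hat\nu(a)|^2$ finishes the proof. ∎

Fix a policy of bandwidth $b$. Let $D_t$ be the number of arms that are not engaged at time $t$, and put

$$D^*=\frac{N_0\sqrt m}{32p^2q^4}.$$

**Lemma 3.** *Condition on the seed and the history up to time $t$. If $D_t<D^*$, then with probability at least $4^{-3N}$ some arm changes mode in the next three transitions.*

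*Proof.* Given the seed, the policy is deterministic. Call a possible continuation over three transitions *ordinary* if no repair succeeds. Each single-arm outcome other than a successful repair has probability at least $1/4$. So each ordinary continuation has probability at least $4^{-3N}$, and the budgets hold along it. Suppose that none contains a mode change. Then along all of them, the same $N-D_t$ arms work at times $t$, $t+1$ and $t+2$.

*Step 1: two announcements with the same message.* For $\xi\in\{1,2\}^{\mathbb G}$, let every engaged leader of label $u$ announce $\xi_u$ at time $t+1$. Fix all other outcomes of that transition independently of $\xi$. At least $2^{m-b}\ge2^{7m/8}$ choices of $\xi$ produce the same message $M_{t+1}$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}<2^{7m/8}$ points. So two of these choices, $\xi$ and $\xi'$, differ at more than $m/4$ labels. The followers cannot distinguish them, and therefore choose the same markets for time $t+2$.

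Let $n_\chi(u)$ count the followers of label $u$ in market $\chi$ at that time, counting disengaged followers in market 1. Then $n_1(u)+n_2(u)=N_0$.

*Step 2: testing a direction.* Fix $w$ and put $\phi_u=|\langle w,v_u\rangle|\le\|w\|_1$. After announcement $\xi$, let every engaged leader of label $u$ draw the sign of $\langle w,v_u\rangle$ at time $t+2$. Let $Z=(Z^1,Z^2)$ be the total load at that time. The auxiliary constraints read $(N-D_t\pm Z(j))/2\le N/2$, so $\|Z\|_\infty\le D_t$.

In $\langle w,Z^\chi\rangle$, an engaged leader in market $\chi$ contributes $\phi_u$, and a follower there contributes at least $-\phi_u$. At most $D_t$ leaders are missing. Hence

$$\sum_u\big(N_0\mathbb 1\{\xi_u=\chi\}-n_\chi(u)\big)\phi_u\le\langle w,Z^\chi\rangle+D_t\|w\|_1\le2D_t\|w\|_1.$$

The left sides for $\chi=1$ and $\chi=2$ are negatives of each other, so the bound holds in absolute value. It also holds for $\xi'$, with the same $n_\chi$.

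*Step 3: contradiction.* Subtracting the two bounds shows that $\nu(u)=N_0(\mathbb 1\{\xi_u=1\}-\mathbb 1\{\xi'_u=1\})$ satisfies the hypothesis of Lemma 2 with $\theta=4D_t$. Thus $N_0\sqrt m/2<\|\nu\|_2\le16p^2q^4D_t$, contradicting $D_t<D^*$. ∎

**Bounding the optimality gap.** An arm changes mode at most twice, plus three times for each successful repair. The expected number of mode changes in $T$ transitions is therefore at most $2N+3N\varepsilon_0T$. Each change is counted for at most three values of $t$ in Lemma 3, so

$$4^{-3N}\sum_{t<T}\mathbb P(D_t<D^*)\le3\big(2N+3N\varepsilon_0(T+2)\big).$$

By the choice of $\varepsilon_0$, we get $\limsup_T T^{-1}\sum_{t<T}\mathbb P(D_t<D^*)\le1/2$.

For $t\ge1$, given the modes at time $t$, the loose demands are independent fair bits. The total reward is at most the main cost. That cost is at most $N/2$, and also at most $(N-D_t)/2$ plus the total loose demand. So the conditional expected reward falls short of $N/2$ by at least

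$$\mathbb E\big(D_t/2-\mathrm{Bin}(D_t,1/2)\big)^+\ge\sqrt{D_t}/7.$$

Here we used Khintchine's inequality: a sum of $D$ fair signs has mean absolute value at least $\sqrt{D/3}$.

It follows that $R^+(\pi,\boldsymbol S_0)\le1/2-\sqrt{D^*}/(14N)$. Since $N_0\ge N/(4m)$ and $q^4=m^{4/p}$, Lemma 1 gives

$$R^*-R^+\ge\frac{1}{160\,p\,m^{1/4+2/p}\sqrt N}-\frac1N.$$

As $m\le N$ and $2/p<1/4$, the last term is negligible for large $N$. Substituting $m\le2^{p+3}b$ proves the theorem. ∎

## B Proof of Theorem 2

We first record an inequality that is also used in Appendix E. For $\lambda,\lambda'$ in the open unit disk, let $\mathbf e_\lambda=(\lambda^t)_{t\ge0}$ and $\varrho(\lambda,\lambda')=|\lambda-\lambda'|/|1-\overline{\lambda'}\lambda|$. A *Blaschke product* of degree $m$ is a function $B(z)=\prod_{j\le m}(z-\lambda_j)/(1-\bar\lambda_jz)$ with all $|\lambda_j|<1$. It has modulus 1 on the unit circle and maps the disk onto itself $m$-to-one.

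**Lemma 4.** *For all complex $z_j$ and every index $l$, we have $\|\sum_jz_j\mathbf e_{\lambda_j}\|_2\ge|z_l|\prod_{j\ne l}\varrho(\lambda_l,\lambda_j)$.*

*Proof.* Let $B$ have the zeros $\lambda_j$ with $j\ne l$. Its Taylor coefficients $(B_t)$ have unit $\ell_2$ norm, and $\sum_tB_t\sum_jz_j\lambda_j^t=z_lB(\lambda_l)$. Apply Cauchy–Schwarz. ∎

**The instance.** Let $A$ be a large absolute constant. Put

$$m=\lceil\sqrt b\rceil+1,\qquad\lambda_j=\frac j{4m},\qquad\eta=e^{-Am},\qquad N_0=2\Big\lfloor\frac N{4m}\Big\rfloor.$$

Let $J$ be the least even integer above $Am\sqrt N$, and let $Q=\lfloor\eta^2J/(512m^2)\rfloor$. If $c$ is small and $N$ is large, then $Q\eta\ge8$, $N_0\ge A^24^m$ and $mQ\le J\le N/10$.

States are $\pm1$. An arm may hold a *job*. Serving it costs 1 and does not affect transitions. There are four kinds of arms.

- For each $j\in[m]$ there are $N_0$ *demand arms* with $\mathbb E[s'\mid s]=\lambda_js$. They hold a job of reward 1 in state $+1$.
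- For each $j\in[m]$ there are $Q$ *contract arms*, with fees $\theta=1/Q,2/Q,\dots,1$. They behave like demand arms but may also *push*. Pushing subtracts the fee from the reward and makes $\mathbb E[s'\mid s]=\lambda_js+1/2$.
- There are $J$ *spot arms*, which always hold jobs of rewards $1/J,2/J,\dots,1$.
- Of the remaining arms, $\lfloor N/2\rfloor-(mN_0+J)/2$ always hold a job of reward 1, and the others never hold a job.

Arms of the last two kinds draw a uniform state at each step and ignore it. All transition probabilities are at least $1/8$.

**Linearizing the reward.** Let $Z_j(t)$ be the sum of the states of the type-$j$ demand arms, and let $Z=\sum_jZ_j$. Let $Y_t\le mQ$ count the contract arms in state $+1$. The largest feasible reward from jobs is a function $G(Z(t)/2+Y_t)$. A further unit-reward job displaces the cheapest served job, if the budget is full. Hence $G(x)-G(x-1)$ equals $1/2-x/J$ clipped to $[0,1]$.

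With $\psi_t=1/2-Z(t)/(2J)$, this gives

$$\big|G(Z(t)/2+Y_t)-G(Z(t)/2)-\psi_tY_t\big|\le mQ\Big(\frac{mQ}J+\frac12\Big(\frac{|Z(t)|}J-1\Big)^+\Big).$$

As $t\to\infty$, $Z(t)$ converges in law to a sum of at most $N$ fair signs. By Hoeffding's inequality, the limiting expectation of the right side is at most

$$mQ\big(mQ/J+e^{-A^2m^2/2}\big)\le Q\eta^2/256.\tag{3}$$

Let $a_{i,t}$ indicate a push by contract arm $i$ of type $j$. Then $S_{i,t+1}-\lambda_jS_{i,t}-a_{i,t}/2$ has mean zero given the history and the whole trajectory of the demand arms. Unrolling this recursion, $\sum_{t<T}\mathbb E[\psi_tY_t-\text{fees at time }t]$ equals

$$\sum_{t<T}\mathbb E\sum_ia_{i,t}\big(g_{j(i)}(t)-\theta_i\big),$$

plus a policy-independent term and a term bounded in $T$. Here

$$g_j(t)=\frac14\sum_{u\ge1}\lambda_j^{u-1}\mathbb E[\psi_{t+u}\mid\boldsymbol X_t]=\frac1{8(1-\lambda_j)}-\frac1{8J}\sum_k M_{jk}Z_k(t),\qquad M_{jk}=\frac{\lambda_k}{1-\lambda_j\lambda_k}.$$

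Compare $\pi$ with the policy that serves the best jobs and pushes exactly when $\theta_i<g_{j(i)}(t)$. Let $\mathrm{Reg}_t$ be the sum of $|g_{j(i)}(t)-\theta_i|$ over contract arms on which $\pi$ departs from this pushing rule. Applying (3) to both policies,

$$N(R^*-R^+)\ge\liminf_{t\to\infty}\mathbb E\,\mathrm{Reg}_t-Q\eta^2/128.\tag{4}$$

**A short message cannot locate $g(t)$.** The matrix $\Gamma_{jk}=1/(1-\lambda_j\lambda_k)$ is the Gram matrix of the $\mathbf e_{\lambda_j}$. Also,

$$\prod_{j\ne l}\varrho(\lambda_l,\lambda_j)\ge\frac{(l-1)!\,(m-l)!}{(4m)^{m-1}}\ge(8e)^{-m}.$$

Lemma 4 gives $z^\top\Gamma z\ge(8e)^{-2m}\|z\|_\infty^2$. Since $M=\Gamma\,\mathrm{diag}(\lambda_k)$, we obtain $\|M^{-1}\|_\infty\le e^{Cm}$, with $C$ independent of $A$.

Let $\hat g_j$ be the fraction of type-$j$ contract arms that push at time $t$. Condition on the seed, the history up to time $t-1$, and the contract arms' states at time $t$. Then $\hat g$ takes at most $2^b$ values. For each value, the event $\|g(t)-\hat g\|_\infty<\eta$ confines each $Z_k(t)$ to at most $16J\eta e^{Cm}+1$ integers.

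The $Z_k(t)$ are conditionally independent. Each is a sum of $N_0$ independent signs with probabilities in $[3/8,5/8]$, so its atoms have mass at most $C/\sqrt{N_0}$. For large $A$,

$$\mathbb P\big(\|g(t)-\hat g\|_\infty<\eta\big)\le2^b\Big(\frac{C(16J\eta e^{Cm}+1)}{\sqrt{N_0}}\Big)^m\le2^{b-m^2}\le\frac12.$$

For large $t$, Markov's inequality gives $\sum_k|Z_k(t)|\le J$ with probability at least $3/4$, and in that case $g(t)\in[0,1]^m$. So with probability at least $1/4$, some $j$ has $g_j(t)\in[0,1]$ and $|g_j(t)-\hat g_j|\ge\eta$.

In this event at least $Q\eta-1$ arms of type $j$ depart from the rule. At most $Q\eta/2+1$ of their fees are within $\eta/4$ of $g_j(t)$. Hence $\mathrm{Reg}_t\ge(Q\eta/2-2)\eta/4\ge Q\eta^2/16$. By (4),

$$N(R^*-R^+)\ge Q\eta^2/128\ge e^{-C\sqrt b}\sqrt N.\qquad∎$$

## C Proof of Theorem 3

Write $n=|\mathbb S|$ and $\rho=e^{-2/\tau}$. Consider chains $P=\rho Q+(1-\rho)\mathbf 1\mathbf 1^\top/n$, where $Q$ is any $n\times n$ stochastic matrix. On row vectors with sum zero, $P$ acts as $\rho Q$. So $P$ satisfies Assumption 1, because $2\rho^\tau<1/e$. Its stationary probabilities are at least $(1-\rho)/n$.

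A *response* is a sequence $f(t)=(\delta_{s^+}-\delta_{s^-})P^tg$, where $P$ is such a chain, $s^\pm\in\mathbb S$, and $g$ is the indicator of a state. Note that $|f(t)|\le\rho^t$. The next lemma is proved in Appendix E.1.

**Lemma 5.** *For every $m$ there are responses $f_1,\dots,f_m$ such that $\|\sum_jz_jf_j\|_2\ge\sigma\|z\|_\infty$ for all $z\in\mathbb R^m$, where $\sigma=e^{-Cm/\kappa}/(nm)$.*

**Lemma 6.** *Let $V$ be $L$-Lipschitz and use $d$ projections. If a random system state $\boldsymbol X$ has independent rows and mean $\boldsymbol x$, then $\mathbb E|V(\boldsymbol X)-V(\boldsymbol x)|\le Ld\sqrt N$.*

*Proof.* We may assume that $\Phi$ has rank $d$. Among the matrices with a single nonzero entry equal to 1, choose $E_1,\dots,E_d$ to maximize $|\det(\Phi E_1,\dots,\Phi E_d)|$. By Cramer's rule, the image of every such matrix has coordinates in $[-1,1]$ in this basis.

Thus $\Phi(\boldsymbol X-\boldsymbol x)=\sum_l\xi_l\Phi E_l$, where each $\xi_l$ has mean zero and variance at most $N$. Since $V(\boldsymbol X)=V(\boldsymbol x+\sum_l\xi_lE_l)$, the Lipschitz condition gives the claim. ∎

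**The instance.** Let $m=\lfloor d/K\rfloor+1$, so that $d<Km\le N$. Let $(P_j,g_j,s_j^\pm)$ define the responses in Lemma 5, and let $\mu_j$ be the stationary law of $P_j$.

For each $(k,j)\in[K]\times[m]$, take $N_0=\lfloor N/(Km)\rfloor$ arms that follow $P_j$ under both actions. Their action 1 costs $\frac12+\frac12(g_j(s)-\mu_jg_j)$ in constraint $k$, and $\frac12$ in every other constraint. Leftover arms follow $P_1$, and their action 1 costs $\frac12$ in every constraint. The reward of an action is the average of its $K$ costs.

Always taking action 1 meets each budget exactly on average, so $R_N^{\rm rel}=1/2$. At state $\boldsymbol x$, the cost in constraint $k$ is at most $\min\{N/2,\,N/2+y_k(\boldsymbol x)\}$, where

$$y_k(\boldsymbol x)=\frac12\sum_j\ \sum_{i\text{ in class }(k,j)}(x_i-\mu_j)g_j.$$

So for each $k$, every feasible action falls short of $NR_N^{\rm rel}$ by at least $(-y_k(\boldsymbol x))^+/K$.

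**A trajectory whose endpoints have equal projections.** Put $\zeta=(1-\rho)/(4n)$. For $z\in\mathbb R^{K\times m}$, let $\boldsymbol v$ have the row $\zeta z_{kj}(\delta_{s_j^+}-\delta_{s_j^-})$ for each arm of class $(k,j)$, and zero rows otherwise. Since $Km>d$, some $z$ with $\max_{k,j}|z_{kj}|=1$ gives $\Phi\boldsymbol v=0$. Fix a $k$ at which this maximum is attained, and put $f=\sum_jz_{kj}f_j$. Then $\|f\|_1\ge\sigma$ and $|f(t)|\le m\rho^t$.

Let $T$ be the least integer with $m\rho^T/(1-\rho)\le\sigma/4$. Then $T\le C'm$ and $\rho^T\le1/4$. Write $\boldsymbol x\boldsymbol P$ for one transition applied to each row, and $\boldsymbol\mu$ for the matrix of stationary laws. Define

$$\boldsymbol x=\boldsymbol\mu+\sum_{l\ge0}\boldsymbol v\boldsymbol P^{lT}.$$

Each row of the series sums to zero and has $\ell_1$ norm at most $4\zeta$. So the rows of $\boldsymbol x$ are distributions. Moreover $\boldsymbol x-\boldsymbol x\boldsymbol P^T=\boldsymbol v$, and hence $V(\boldsymbol x)=V(\boldsymbol x\boldsymbol P^T)$.

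We have $y_k(\boldsymbol x\boldsymbol P^t)=\frac12\zeta N_0\sum_{l\ge0}f(t+lT)$. Therefore

$$\sum_{t<T}|y_k(\boldsymbol x\boldsymbol P^t)|\ge\frac{\zeta N_0}2\Big(\|f\|_1-2\sum_{t\ge T}|f(t)|\Big)\ge\frac{\zeta N_0\sigma}4.$$

After replacing $z$ by $-z$ if necessary, the negative parts contribute at least half of this sum.

**Applying the certificate.** Draw $\boldsymbol X_0$ with independent rows and mean $\boldsymbol x$. Under any policy, $\boldsymbol X_t$ has independent rows and mean $\boldsymbol x\boldsymbol P^t$. Sum (2) over $t<T$. Use Jensen's inequality for the lost reward, and Lemma 6 at times $0$ and $T$. This gives

$$\frac{\zeta N_0\sigma}{8K}\le T\varepsilon N+2Ld\sqrt N.$$

Since $N_0\ge N/(2Km)$, we obtain $\varepsilon+L/\sqrt N\ge c'm^{-3}e^{-Cm/\kappa}$. The factor $m^{-3}$ is absorbed by doubling $C$ and decreasing $c'$. Finally, $m\le d/K+1$. ∎

## D Proof of Theorem 4

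The following lemma is proved in Appendix E.2.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is a complex vector space $\mathcal U$ of analytic functions on the unit disk, of dimension at most $C\kappa\log(1/\varepsilon)+C'$, containing functions $u_0,u_1,\dots$ with the following property. For every chain $P$ on $\mathbb S$ satisfying Assumption 1 with stationary law $\mu$, the matrix $A=(P-\mathbf 1\mu)/\gamma$ obeys $\|A^\ell-u_\ell(A)\|_\infty\le\varepsilon/2$ for all $\ell\ge0$.*

We also use three facts from [1], with the arms in their reassigned order. The positive constants $\eta,M,L_h$ do not depend on $N$.

- **(F1)** For $0\le u<N$, the stationary expected type-$k$ cost of the first $N-u$ arms is at most $\alpha_kN-\eta u+M$. This follows from [1, Lemma 2].
- **(F2)** If $D'\subseteq D$, then $|h(\boldsymbol x,D)-h(\boldsymbol x,D')|\le L_h|D\setminus D'|$ [1, Lemma 3].
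- **(F3)** Given $\boldsymbol X_t=\boldsymbol x$, let $\Delta$ be the largest deviation of the sampled ideal cost from its conditional mean, over all prefixes and constraints. Let $\boldsymbol X'$ be the next state if every arm took its ideal action, and let $Z=\max_j(h(\boldsymbol X',[j])-\gamma h(\boldsymbol x,[j]))^+$. Then $\mathbb E\Delta+\mathbb EZ\le C'\sqrt N$ [1, proofs of Lemmas 7 and 8].

### D.1 Compressing the subset Lyapunov function

Let $y(\boldsymbol x,D)$ be the array of sums in (1), indexed by $(g,\ell)$, so that $h=\|y\|_\infty$. Define $y^\varepsilon$ by replacing $A_i^\ell$ with $u_\ell(A_i)$. At system states, $\|y^\varepsilon-y\|_\infty\le\varepsilon|D|$. Also $\|u_\ell(A_i)\|_\infty\le2e+1$, so $y^\varepsilon$ is Lipschitz.

The array $y^\varepsilon$ is determined by the real and imaginary parts of $\sum_{i\in D}x_iu(A_i)g_i$, where $u$ ranges over a basis of $\mathcal U$ and $g\in\mathcal G$. These are $2(K+1)\dim\mathcal U$ projections. So $\hat h=\|y^\varepsilon\|_\infty$ proves (a).

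### D.2 Action-independent transitions

Write $h=h(\boldsymbol x,[N])$. Sample the ideal actions. Consider the LP that maximizes the current reward when arm $i$ takes a fraction $\theta_i\in[0,1]$ of its ideal action and the rest of action $0$, subject to the budgets. Our policy takes an optimal vertex and rounds its at most $K$ fractional coordinates down.

The common value $\theta_i=\big(1-(h+\Delta)/(N\min_k\alpha_k)\big)^+$ is feasible. The ideal actions have expected total reward at least $NR_N^{\rm rel}-h$. So the policy's expected shortfall is at most $C_1h+C'\sqrt N$, where $C_1=1+2/\min_k\alpha_k$.

Since transitions do not depend on actions, (F3) gives $\mathbb E\,h(\boldsymbol X_{t+1},[N])\le\gamma h+C'\sqrt N$. Thus $C_1h/(1-\gamma)$ satisfies (2) with gap $C'/\sqrt N$. Replacing $h$ by $\hat h$ changes the left side of (2) by at most $C'\varepsilon N$. This proves (b).

### D.3 A certificate for the ID policy

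We adapt the focus-set argument of [1, 2]. The new point is that a suffix of arms needs to be tracked only to constant *relative* accuracy.

**Construction.** For integers $0\le u\le N$, put $H(\boldsymbol x,u)=h(\boldsymbol x,[N-u])$. Let

$$\delta=\frac{(1-\gamma)\eta}8,\qquad\delta'=\frac\delta{1+L_h},\qquad E_0=(1+L_h)\varepsilon N.$$

We may assume $\eta\le1$, so that $\delta'<1$. Let $\underline u$ be the largest point not exceeding $u$ in the grid $\{0\}\cup\{\lceil\varepsilon N(1+\delta')^j\rceil:j\ge0\}$. Then $u-\underline u\le\delta'u+\varepsilon N$. Define

$$\hat H(\boldsymbol x,u)=\big\|y^\varepsilon(\boldsymbol x,[N])-y^{\delta'}(\boldsymbol x,[N]\setminus[N-\underline u])\big\|_\infty.$$

By (F2), $|\hat H-H|\le\delta u+E_0$ at system states. Our Lyapunov function is

$$W(\boldsymbol x)=\max_{0\le u\le N}\min\big\{u,\ 4\hat H(\boldsymbol x,u)/\eta-u\big\}\in[0,N].$$

It is $C'$-Lipschitz. It uses $C'\log(1/\varepsilon)$ projections for $[N]$, and $C'$ more for each of the $C'\log(1/\varepsilon)$ grid points in $[0,N]$. For any $w\ge0$,

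$$W(\boldsymbol x)\le w\iff\hat H(\boldsymbol x,u)\le\eta(w+u)/4\ \text{ for all integers }u\in(w,N].\tag{5}$$

**Conformity.** Let $\boldsymbol X_t=\boldsymbol x$ and $w=W(\boldsymbol x)$. If $u>w$ or $u=N$, then

$$H(\boldsymbol x,u)\le\eta(w+u)/4+\delta u+E_0\le3\eta u/4+E_0.\tag{6}$$

Put $\xi=1+4(E_0+\Delta+M)/\eta$ and $u_0=\min\{N,\lfloor w+\xi\rfloor\}$. If $u_0<N$, then (F1) and (6) bound the ideal type-$k$ cost of the first $N-u_0$ arms by

$$\alpha_kN-\eta u_0/4+M+E_0+\Delta\le\alpha_kN.$$

So these arms take their ideal actions. We couple $\boldsymbol X_{t+1}$ and $\boldsymbol X'$ to agree on them.

**Drift.** Let $\beta=(1-\gamma)\eta/(4L_h+5\eta)$. Take $u>(1-\beta)w$ and put $\bar u=\max\{u,u_0\}$, so that $\bar u-u\le\beta w+\xi$. By (F2) and (F3),

$$H(\boldsymbol X_{t+1},u)\le\gamma H(\boldsymbol x,\bar u)+Z+L_h(\bar u-u).$$

Applying the first inequality of (6) at $\bar u$ gives

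$$\hat H(\boldsymbol X_{t+1},u)\le\frac{\gamma\eta(w+u)}4+2\delta u+(L_h+\eta)(\beta w+\xi)+2E_0+Z=\frac\eta4\big((1-\beta)w+\xi'+u\big),$$

where $\xi'=4((L_h+\eta)\xi+2E_0+Z)/\eta$. By (5), $W(\boldsymbol X_{t+1})\le(1-\beta)w+\xi'$. By (F3), $\mathbb E\xi'\le C'\varepsilon N$.

**Reward.** The expected shortfall from $NR_N^{\rm rel}$ is at most $H(\boldsymbol x,0)+2\,\mathbb Eu_0$. By (F2) and (6), $H(\boldsymbol x,0)\le(\eta+L_h)u_0+E_0$. The shortfall is therefore at most $(\eta+L_h+2)w+C'\varepsilon N$. Hence $(\eta+L_h+2)W/\beta$ certifies gap $C'\varepsilon$, proving (c). ∎

## E Lemmas on the spectra of stochastic matrices

Let $n=|\mathbb S|$ and $\rho=e^{-2/\tau}$. Let $\Theta_n$ be the compact set of all eigenvalues of $n\times n$ stochastic matrices, and put $\Lambda=\rho\,\Theta_n$.

### E.1 Proof of Lemma 5

We begin with a supporting lemma.

**Lemma 8.** *Every Blaschke product $B$ of degree $m$ satisfies $\max_\Lambda|B|\ge e^{-Cm/\kappa}$.*

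*Proof.* Assume $m\ge1$, and write $\max_\Lambda|B|=e^{-M}$. The Lipschitz function $\varphi=\min\{\log(1/|B|),M\}$ equals $M$ on $\Lambda$ and $0$ on the unit circle. Changing variables by $w=B(z)$ gives

$$\int_{|z|<1}|\nabla\varphi|^2=m\int_{e^{-M}<|w|<1}|w|^{-2}=2\pi mM.$$

It suffices to show that this integral is at least $c\kappa M^2$.

*Bounded $n$.* Two-state chains show that $[-\rho,\rho]\subseteq\Lambda$. For $1-\rho<r<1+\rho$, an arc of the circle $|z-1|=r$ of length at most $\pi r/2$ joins $\Lambda$ to the unit circle. Cauchy–Schwarz on each arc gives

$$\int|\nabla\varphi|^2\ge\frac{2M^2}\pi\log\frac{1+\rho}{1-\rho}\ge cM^2\log(1+\tau).$$

This suffices when $n$ is below any fixed absolute constant.

*Large $n$.* There are at least $cn^2$ coprime pairs $q,s\in(n/2,n]$. For each pair, choose integers $p,r$ with $rq-ps=1$ and $0\le p<q$. Since $q+s>n$, the fractions $p/q<r/s$ are consecutive in the Farey sequence of order $n$. The intervals between them are therefore disjoint.

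Let $\theta=2\pi p/q+y$ with $0<y<2\pi/(qs)$. Put $a=qy$ and $a'=2\pi/q-sy$. Both lie in $(0,4\pi/n)$, and $e^{\mathrm iq\theta}=e^{\mathrm ia}$ and $e^{\mathrm is\theta}=e^{-\mathrm ia'}$. The positive numbers $U=\sin a'/\sin(a+a')$ and $U'=\sin a/\sin(a+a')$ satisfy

$$Ue^{-\mathrm ia}+U'e^{\mathrm ia'}=1,\qquad U+U'=1+\frac{2\sin(a/2)\sin(a'/2)}{\cos((a+a')/2)}\le1+aa'.$$

Let $x\ge0$ solve $Ue^{-qx}+U'e^{-sx}=1$. Then $x\le2aa'/n\le8\pi y/n$. With $\omega=Ue^{-qx}$, the number $\lambda=e^{-x+\mathrm i\theta}$ satisfies $\omega\lambda^{-q}+(1-\omega)\lambda^{-s}=1$.

Consider the chain on $\{0,\dots,n-1\}$ that counts down to $0$, then jumps to $q-1$ with probability $\omega$ and to $s-1$ otherwise. It has the eigenvector $(\lambda^{-j})_j$ with eigenvalue $\lambda$. So $\Lambda$ contains a point of argument $\theta$ whose modulus $r_0$ satisfies $\log(1/r_0)\le2/\tau+8\pi y/n$.

Along this ray, Cauchy–Schwarz gives $\int_{r_0}^1|\nabla\varphi|^2\,t\,dt\ge M^2/\log(1/r_0)$, where $t$ is the radius. Each coprime pair thus contributes at least

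$$M^2\int_0^{2\pi/n^2}\frac{dy}{2/\tau+8\pi y/n}=\frac{M^2n}{8\pi}\log\Big(1+\frac{8\pi^2\tau}{n^3}\Big).$$

Summing over the pairs gives $c\kappa M^2$. ∎

*Proof of Lemma 5.* Choose $\lambda_1,\dots,\lambda_m\in\Lambda$ to maximize $\prod_{j<l}\varrho(\lambda_j,\lambda_l)$. Each $\lambda_l$ then maximizes, over $\Lambda$, the modulus of the Blaschke product vanishing at the other points. Lemmas 4 and 8 give

$$\Big\|\sum_jz_j\mathbf e_{\lambda_j}\Big\|_2\ge e^{-Cm/\kappa}\|z\|_\infty\qquad(z\in\mathbb C^m).\tag{7}$$

Next we express each $\mathbf e_\lambda$, for $\lambda\in\Lambda$, through responses. Take a stochastic $Q$ with a nonconstant eigenvector $v$ for $\lambda/\rho$, using $Q=I$ if $\lambda=\rho$. Choose $s^\pm$ to maximize $|v(s^+)-v(s^-)|$, and let $\tilde v=(v-v(s^-)\mathbf 1)/(v(s^+)-v(s^-))$. Then $\|\tilde v\|_\infty\le1$ and $\lambda^t=(\delta_{s^+}-\delta_{s^-})P^t\tilde v$. So $\mathbf e_\lambda$ is a combination of $n$ responses with coefficients of modulus at most 1.

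The responses form a compact subset of $\ell_2$, and by the last paragraph their span is infinite-dimensional. Choose $f_1,\dots,f_m$ among them to maximize the Gram determinant. Let $\sigma_l$ be the distance from $f_l$ to the span $\mathcal H$ of the others. By maximality, every response is within $\sigma_l$ of $\mathcal H$. Hence every $\mathbf e_{\lambda_j}$ is within $n\sigma_l$ of the complex span of $\mathcal H$.

This span has dimension $m-1$. So for some $z$ with $\|z\|_\infty=1$, the vector $\sum_jz_j\mathbf e_{\lambda_j}$ is orthogonal to it and has norm at most $mn\sigma_l$. By (7), $\sigma_l\ge e^{-Cm/\kappa}/(nm)$. Finally, $\|\sum_jz_jf_j\|_2\ge|z_l|\sigma_l$ for all real $z$ and all $l$. ∎

### E.2 Proof of Lemma 7

**Locating the eigenvalues.** The Dmitriev–Dynkin inequality [12] states that $\operatorname{Re}\zeta+\tan(\pi/n)|\operatorname{Im}\zeta|\le1$ for $\zeta\in\Theta_n$ and $n\ge3$. Since $\Theta_2$ is real, we have $\operatorname{Re}\zeta+(\pi/n)|\operatorname{Im}\zeta|\le1$ for all $n\ge2$.

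Let $\lambda=e^{-x+\mathrm i\theta}$ be a nonzero eigenvalue of $P-\mathbf 1\mu$. It is also an eigenvalue of $P$, and Assumption 1 gives $x\ge1/\tau$. By Dirichlet's approximation theorem, there are integers $p$ and $1\le q\le7n$ with $\phi=|q\theta-2\pi p|\le1/n$. Applying the inequality to $\lambda^q\in\Theta_n$ gives

$$e^{qx}\ge\cos\phi+\frac\pi n\sin\phi\ge1-\frac{\phi^2}2+\frac{2\phi}n\ge1+\frac\phi n.$$

Hence $qx\ge\phi/(2n)$, that is, $|\theta-2\pi p/q|\le2nx$.

**Covering them.** The corresponding eigenvalue of $A$ is $e^{-x'+\mathrm i\theta}$ with $x/2\le x'\le x$. The set $\{z:\varrho(z,z_0)\le1/2\}$ contains the Euclidean disk of radius $(1-|z_0|)/2$ about $z_0$.

Fix a scale $y=2^j/\tau\le1$ with $j\ge0$. Over all admissible chains, the eigenvalues with $x\in[y,2y]$ have arguments in $O(n^2)$ fixed arcs of length $8ny$. They can therefore be covered by $O(\min\{n^3,1/y\})$ such sets. All remaining eigenvalues have modulus at most $e^{-1/2}$ and need $O(1)$ sets. The total number of sets is

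$$O\Big(1+\sum_{j\ge0}\min\{n^3,\tau2^{-j}\}\Big)=O(\kappa).$$

Let $B$ be the Blaschke product vanishing at their centers. It has degree at most $C\kappa$, and $|B|\le1/2$ on the spectrum of every admissible $A$.

**Approximating the powers.** Let $H^2$ be the Hilbert space of power series with square-summable coefficients. For $w\in H^2$, the bound $\|A^t\|_\infty\le2e\gamma^t$ gives $\|w(A)\|_\infty\le C'\|w\|_{H^2}$. In particular, $B(A)$ has norm at most $C'$ and spectral radius at most $1/2$. Schur triangularization then gives $\|B(A)^k\|_\infty\le C'(2/3)^k$, uniformly in $A$.

Multiplication by $B^k$ is an isometry of $H^2$ whose range has codimension $k\deg B$. Let $\mathcal U$ be the orthogonal complement of this range. Decompose $z^\ell=u_\ell+B^kw_\ell$, with $u_\ell\in\mathcal U$ and $\|w_\ell\|_{H^2}\le1$. Then

$$\|A^\ell-u_\ell(A)\|_\infty=\|B(A)^kw_\ell(A)\|_\infty\le C'(2/3)^k.$$

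This is at most $\varepsilon/2$ for some $k\le C\log(1/\varepsilon)+C'$, which gives $\dim\mathcal U\le C\kappa\log(1/\varepsilon)+C'$. ∎
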